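# Split feasibility for asymptotically nonexpansive semigroups in separable Hilbert spaces: when the rate must be known

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding a common fixed point $x$ of an asymptotically nonexpansive semigroup on a separable real Hilbert space such that $Ax$ is fixed by a strictly pseudo-nonspreading map $T$. Known algorithms are tuned to the rate at which the Lipschitz constants $L(t)$ of the semigroup tend to $1$. We determine when this can be avoided by a deterministic algorithm that knows $A$ and $T$ and sees the semigroup only through evaluations. One algorithm converges strongly on all solvable problems, whatever the rate, if and only if the non-denting boundary points of $K=A^{-1}(F(T))$ can be covered by countably many compact sets. For every other $K$, a family of rates admits such an algorithm if and only if a single sequence $t_n\to\infty$ satisfies $\sum(L^2(t_n)-1)<\infty$ for all its members. For weak convergence, given a bound on the norm of some solution, the same holds with extreme points in place of denting points.

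## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear map between real Hilbert spaces. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Byrne's $CQ$ algorithm [2] solves it using the two projections. Censor and Segal [3] and Moudafi [4] replaced $C$ and $Q$ by fixed point sets. Cholamjiak and Shehu [5] considered semigroups that are asymptotically nonexpansive in the sense of Goebel and Kirk [6].

We consider the following version. Let $\mathcal S=\{S(t):t\ge0\}$ be a semigroup on $H_1$ such that $S(t)$ is $L(t)$-Lipschitz, where $L(t)$ decreases to $1$. We call $L$ a *rate* for $\mathcal S$. Let $T:H_2\to H_2$ be $\lambda$-strictly pseudo-nonspreading [7]. The problem is to find a point of

$$\mathcal D:=F(\mathcal S)\cap K,\qquad K:=A^{-1}(F(T)),\tag{1.1}$$

where $F$ denotes the set of (common) fixed points. Our starting point is the following theorem.

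**Theorem 1.1** (Ezeora and Bazuaye [8]). *Suppose that $\mathcal S$ is uniformly asymptotically regular, $T$ is Lipschitz, $A\neq0$ and $\mathcal D\ne\emptyset$. Let*

$$t_n\to\infty,\qquad\sum_n\big(L^2(t_n)-1\big)<\infty .\tag{1.2}$$

*If $0<\beta<1$ and $0<\gamma<(1-\lambda)/(\|A\|^2\sup_nL(t_n))$, then the iteration*

$$u_n=x_n+\gamma A^*(T-I)Ax_n,\qquad x_{n+1}=(1-\beta)u_n+\beta S(t_n)u_n$$

*converges weakly to a point of $\mathcal D$. It converges strongly if some $S(t)$ is semi-compact.*

The authors of [8] point out that $\|A\|$ is rarely available, and they give a second algorithm that avoids it, in the line of work of López et al. [9]. That algorithm still needs (1.2), so its user must know how fast $L(t)$ tends to $1$. Conditions tying an iteration to the Lipschitz constants run through the whole subject; see [10, 11, 12, 13]. Is this a weakness of the particular iterations, or does the problem itself require the information?

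The purpose of this paper is to answer that question for every constraint set $K$, when $H_1$ is separable and algorithms are deterministic (Theorem 3.1).

* Suppose all boundary points of $K$ outside countably many compact sets are denting points. Then one algorithm converges strongly on every solvable problem, with no information about $L$.
* For every other $K$, each strongly convergent algorithm contains a hidden condition (1.2). That is, it determines a sequence $(t_n)$ such that (1.2) holds for all the rates on which it always succeeds.

For weak convergence with a known bound on the norm of a solution, extreme points replace denting points. As an application, take the constraint $\|Ax-b\|\le r$, with $A\ne0$, $\dim H_1=\infty$ and strict inequality at some point. Strong convergence without knowledge of the rate is then possible exactly when $A$ is bounded below. Weak convergence with a norm bound is possible exactly when $A$ is injective.

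The nearest result in spirit is Bakushinskii's theorem [14] that an ill-posed problem cannot be regularized without knowing the noise level. Neumann [15] classified the computational difficulty of fixed point problems for nonexpansive maps. The impossibility theorems in [16, 17] concern what can be guaranteed after finitely many evaluations, whereas our algorithms run forever and need only converge.

Our proofs borrow several ideas. They are the resisting oracle of Nemirovsky and Yudin [18], Gold's identification by enumeration [19], the Hurewicz-type dichotomy for $\sigma$-compactness (see [20]), and generic continuity of selections (cf. [21]). Theorem 3.2 is a variant of known anchored ergodic schemes such as [11], and is included for completeness.

## 2 Preliminaries

Throughout, $H=H_1$ is separable, $B_R$ is the closed ball of radius $R$ about $0$, and $\rightharpoonup$ denotes weak convergence. Interiors and boundaries are taken in $H$.

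**Definition 2.1.** A *rate* is a nonincreasing function $L:[0,\infty)\to[1,\infty)$ with limit $1$. A *semigroup with rate $L$* is a family of maps $S(t):H\to H$, $t\geq 0$, such that $S(0)=I$, $S(s+t)=S(s)S(t)$, each orbit is continuous, and $S(t)$ is $L(t)$-Lipschitz. It is *uniformly asymptotically regular* (u.a.r.) if, for each $s$, $\|S(t+s)x-S(t)x\|\to0$ as $t\to\infty$, uniformly on bounded sets.

A map $T$ is *$\lambda$-strictly pseudo-nonspreading*, where $0\le\lambda<1$, if for all $x,y$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+\lambda\|(I-T)x-(I-T)y\|^2+2\langle x-Tx,y-Ty\rangle .$$

Metric projections satisfy this inequality, so every nonempty closed convex set occurs as $K$ in (1.1).

**Definition 2.2.** At its $n$th step an *algorithm* produces an output $x_n\in H$ and a query $(s_n,y_n)\in[0,\infty)\times H$. It then receives the exact answer $S(s_n)y_n$. The output and the query are arbitrary functions of the earlier answers, and these functions may depend on $A$ and $T$ in any way.

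By repeating outputs, this definition includes every deterministic iteration that uses finitely many evaluations per step.

**Definition 2.3.** An extreme point $p$ of a closed convex set $K$ is a *denting point* if $z_n\in K$ and $z_n\rightharpoonup p$ imply $z_n\to p$. (For the equivalence with the definition by slices, see [22].) We write $\operatorname{ext}K$ and $\operatorname{dent}K$ for the sets of extreme and denting points. A set is *small* if it is covered by countably many norm-compact sets.

**Lemma 2.4** ([7]). *If $T$ is strictly pseudo-nonspreading, then $F(T)$ is closed and convex. Moreover, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.*

**Lemma 2.5** (Xu [23]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\beta_n+\epsilon_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\beta_n\le0$ and $\sum|\epsilon_n|<\infty$. Then $a_n\to0$.*

**Lemma 2.6** (Kirszbraun–Valentine [24]). *A nonexpansive map from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

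**Lemma 2.7** (Brézis [25, Chapter III]). *Let $\psi:H\to[0,\infty)$ be convex and continuous with $\psi(p)=0$. For each initial point, $\dot x\in-\partial\psi(x)$ has a unique Lipschitz solution. The solutions form a nonexpansive semigroup with fixed point set $\{\psi=0\}$. Along a solution $\psi$ is nonincreasing, and for almost every $t$,*

$$\tfrac12\tfrac{d}{dt}\|x(t)-p\|^2\le-\psi(x(t)),\qquad\|\dot x(t)\|\le\|x(0)-p\|/t .$$

Part (ii) of the next lemma adapts the averaging argument behind Baillon's ergodic theorem [26].

**Lemma 2.8.** *Let $\mathcal S$ have rate $L$ and let $F=F(\mathcal S)\neq\emptyset$. Given numbers $t_n\ge0$, put*

$$M_nx=\frac1{n^2}\sum_{k=1}^{n^2}S\Big(t_n+\frac kn\Big)x .\tag{2.1}$$

*(i) $F$ is closed and convex.*

*(ii) If $(x_n)$ is bounded, every weak cluster point of $(M_nx_n)$ lies in $F$.*

*(iii) For each $q\in H$ one can find points $\pi_n(q)\to P_Fq$, each from finitely many evaluations and without using $L$.*

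*Proof.* If $S(s)z\to z$ as $s\to\infty$, then $z\in F$, because $S(h)z=\lim_s S(h+s)z=z$.

(i) Closedness is clear. For $p,q\in F$ and $z=ap+(1-a)q$ with $0\le a\le 1$, we have $\|S(s)z-z\|^2\le a(1-a)(L^2(s)-1)\|p-q\|^2\to0$.

(ii) Let $M_nx_n\rightharpoonup z$ along a subsequence. Fix $s>0$, and put $l=\lceil sn\rceil$ and $y_k=S(t_n+k/n)x_n$. The $y_k$ are bounded uniformly in $k$ and $n$, and $\|y_{k+l}-S(l/n)z\|^2\le L^2(s)\|y_k-z\|^2$. Averaging over $1\le k\le n^2$ gives

$$\|M_nx_n-S(l/n)z\|^2-\|M_nx_n-z\|^2\le c\,(L^2(s)-1)+O(1/n),$$

with $c$ independent of $s$. In the limit, $\|z-S(s)z\|^2\le c\,(L^2(s)-1)$. Hence $z\in F$.

(iii) Take $t_n=0$ and a dense sequence $(q_i)$. Choose $i\le n$ minimizing $\max\{\|q_i-q\|,\|M_nq_i-q\|\}$, and put $\pi_n(q)=M_nq_i$. Since $M_n$ is $L(0)$-Lipschitz and fixes $P_Fq$, the minima have upper limit at most $d(q,F)$. By (ii), the only weak cluster point of $\pi_n(q)$ is $P_Fq$. Also $\|\pi_n(q)-q\|\to\|P_Fq-q\|$, so the convergence is strong. $\square$

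**Lemma 2.9.** *(i) A closed set that is not small contains a nonempty closed set $P$ having no nonempty precompact relatively open subset.*

*(ii) Let $P\subset H$ be closed, and let $J(p)$, $p\in P$, be nonempty closed convex subsets of a fixed ball. Suppose that $p_n\to p$, $\xi_n\in J(p_n)$ and $\xi_n\rightharpoonup\xi$ imply $\xi\in J(p)$. Then the element $\xi(p)$ of least norm in $J(p)$ is continuous at each point of a dense $G_\delta$ subset of $P$.*

*Proof.* (i) Delete all small relatively open subsets. Their union is small by separability, and the remaining set has the stated property.

(ii) The function $\|\xi(\cdot)\|$ is lower semicontinuous, hence continuous at each point of a dense $G_\delta$. Let $p$ be such a point and let $p_n\to p$. Every weak cluster point of $\xi(p_n)$ lies in $J(p)$ and has norm at most $\|\xi(p)\|$, so it equals $\xi(p)$. The norms converge as well, so $\xi(p_n)\to\xi(p)$. $\square$

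## 3 Main Result

Call a family $\mathcal L$ of rates *summable* if one sequence $(t_n)$ satisfies (1.2) for every $L\in\mathcal L$. The family of all rates is not summable: given $t_n\to\infty$, the rate $L(t)=1+\sup\{1/n:t_n\ge t\}$ violates (1.2).

**Theorem 3.1.** *Let $H_1,H_2$ be real Hilbert spaces with $H_1$ separable. Let $A:H_1\to H_2$ be bounded and linear, let $T:H_2\to H_2$ be strictly pseudo-nonspreading, and suppose $K=A^{-1}(F(T))\ne\emptyset$. Let $\mathcal L$ be a family of rates.*

*(A) The following are equivalent.*

1. *Some algorithm converges strongly to a point of $\mathcal D$ for every semigroup with a rate in $\mathcal L$ and $\mathcal D\ne\emptyset$.*
2. *The set $\partial K\setminus\operatorname{dent}K$ is small, or $\mathcal L$ is summable.*

*(B) The following are equivalent.*

1. *For each $R>0$, some algorithm converges weakly to a point of $\mathcal D$ for every semigroup with a rate in $\mathcal L$ and $\mathcal D\cap B_R\ne\emptyset$.*
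2. *The set $\partial K\setminus\operatorname{ext}K$ is small, or $\mathcal L$ is summable.*

*Both equivalences remain true if only u.a.r. semigroups are admitted.*

Sufficiency is proved in Sections 3.1 and 3.2, and necessity in Sections 3.3 and 3.4.

### 3.1 Algorithm for a summable family

**Theorem 3.2.** *Suppose that $\mathcal S$ has rate $L$, that (1.2) holds, and that $\mathcal D\ne\emptyset$. With $M_n$ as in (2.1) and any $x_1\in H$, the sequence*

$$v_n=M_nx_n,\qquad x_{n+1}=\frac n{n+1}\Big(v_n-\frac1{\sqrt n}A^*(I-T)Av_n\Big)$$

*converges strongly to the point $p$ of least norm in $\mathcal D$.*

*Proof.* Put $r_n=(I-T)Av_n$ and $w_n=v_n-n^{-1/2}A^*r_n$. Since $TAp=Ap$, we have $2\langle Av_n-Ap,r_n\rangle\ge(1-\lambda)\|r_n\|^2$. With $c=(1-\lambda)/2$, it follows that for large $n$,

$$\|w_n-p\|^2\le L^2(t_n)\|x_n-p\|^2-cn^{-1/2}\|r_n\|^2 .$$

Thus $\|x_{n+1}-p\|\le L(t_n)\max\{\|p\|,\|x_n-p\|\}$. As $\prod L(t_n)<\infty$, the sequences $(x_n)$, $(v_n)$ and $(r_n)$ are bounded. Hence $x_{n+1}-v_n\to0$. With $\alpha_n=1/(n+1)$ we obtain

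$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\beta_n+O\big(L^2(t_n)-1\big),$$

where $\beta_n=-2\langle p,x_{n+1}-p\rangle-c\sqrt n\,\|r_n\|^2$.

Along any subsequence with $\beta_n\ge0$ we have $r_n\to0$. By Lemmas 2.4 and 2.8, the weak cluster points $z$ of $v_n$ along it lie in $\mathcal D$, so $\langle p,z-p\rangle\ge0$. Therefore $\limsup\beta_n\le0$, and Lemma 2.5 applies. $\square$

### 3.2 Algorithm without prior knowledge of the rate

**Theorem 3.3.** *Let $K\subset H$ be nonempty, closed and convex, and write $\mathcal D=F(\mathcal S)\cap K$.*

*(a) If $\partial K\setminus\operatorname{dent}K$ is small, one algorithm converges strongly to a point of $\mathcal D$ for every semigroup, of any rate, with $\mathcal D\ne\emptyset$.*

*(b) If $K$ is bounded and $\partial K\setminus\operatorname{ext}K$ is small, the same holds with weak convergence.*

*Proof.* Cover the small set by compact convex sets $E_1,E_2,\ldots\subset K$. This is possible because closed convex hulls of compact sets are compact. Let $(q_i)$ be dense in $H$, and write $F=F(\mathcal S)$.

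**Step 1. A merit function.** Put $h_i(x)=\langle q_i-P_Fq_i,\,x-P_Fq_i\rangle$. By density, $F=\bigcap_i\{h_i\le0\}$. Define

$$\mu(x)=\sum_i2^{-i}\min\Big\{1,\frac{h_i(x)_+}{1+\|x\|}\Big\}.$$

This function is continuous and vanishes on $F$. Let $\mu_n$ be the same sum over $i\le n$, with $\pi_n(q_i)$ in place of $P_Fq_i$. It is determined by finitely many evaluations, and $\mu_n\to\mu$ uniformly on $H$.

**Step 2. Countably many rules.** At time $n$, a *rule* either proposes a point of $K$ or abstains. It is *persistent* if it abstains only finitely often. We use two kinds of rules.

For each $i$, one rule proposes $\pi_n(q_i)$ whenever this point lies in $K$. If it is persistent, its proposals converge to $P_Fq_i\in\mathcal D$. If $F$ meets $\operatorname{int}K$, some rule of this kind is persistent.

For each $k$, one rule examines a finite $1/n$-net in $E_k$. It retains the points $x$ with $\|S(s)x-x\|\le n^{-1/2}$ for the first $n$ positive rationals $s$ in a fixed enumeration. It proposes a retained point of least norm, if there is one. All cluster points of its proposals lie in $F\cap E_k$. Conversely, for large $n$ it retains every net point within $1/n$ of $F$, since $(1+L(0))/n\le n^{-1/2}$. So this rule is persistent exactly when $F\cap E_k\neq\emptyset$. Its proposals then converge to the point of least norm in $F\cap E_k$.

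**Step 3. The algorithm.** List the rules so that each appears infinitely often. Entry $k$ is *alive* at time $n\ge k$ if it made a proposal at each of the times $k,\dots,n$. Find the least alive entry $k\le n$ whose current proposal $x$ satisfies $\mu_n(x)\le1/k$, and output $x_n=x$. If there is none, output a point $x_n\in K$ with $\mu_n(x_n)\le\inf_K\mu_n+1/n$.

**Step 4. Convergence.** If some rule is persistent, let $k$ be the least entry that stays alive forever. Its proposals converge to a point of $\mathcal D$, so they eventually pass the test $\mu_n\le1/k$. Once the earlier entries have died, they are the outputs.

Suppose no rule is persistent. Then every entry dies, and hence $\mu(x_n)\to0$. Also $\mathcal D$ misses $\operatorname{int}K$ and all the $E_k$. So $\mathcal D$ is a convex set of extreme points of $K$, that is, a single point $p$.

In case (b), all weak cluster points of the bounded sequence $(x_n)$ lie in $K\cap\bigcap_i\{h_i\le0\}=\{p\}$.

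In case (a), $p$ is denting. Suppose $\|x_n-p\|\ge\epsilon>0$ along a subsequence. Put $\vartheta_n=\epsilon/\|x_n-p\|$ and $z_n=p+\vartheta_n(x_n-p)\in K$. The numbers $\vartheta_n(1+\|x_n\|)$ are bounded, so $h_i(z_n)\le\vartheta_nh_i(x_n)_+\to0$ for each $i$. Hence $z_n\rightharpoonup p$ although $\|z_n-p\|=\epsilon$, a contradiction. $\square$

### 3.3 The geometry of the remaining constraint sets

A *cell* is an intersection of finitely many sets $\{h<0\}$ with $h$ continuous and affine. Segments and triangles are closed and convex, and may be degenerate.

**Definition 3.4.** Let $G_1,G_2,\dots$ be closed convex sets. A *trap of radius $R$* for $(G_j)$ is a nonempty family $\Sigma$ of segments in $K\cap B_R$ with the following property. Given $j$, a segment $\Gamma\in\Sigma$, a cell $W\supset\Gamma$ and $\delta\in(0,1]$, there are a segment $\bar\Gamma$ and a triangle $\Delta$, both in $W\cap B_R$, a unit vector $e$, and numbers $0<\rho\le\delta$ and $0\le\tau\le\delta\rho$, such that:

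* **(T1)** $\Delta\cap K\ne\emptyset$ and $\Delta\cap K\cap G_j=\emptyset$.
* **(T2)** $\bar\Gamma+\tau e\subset\Delta$, and $|\langle x-x',e\rangle|<\rho/4$ for all $x\in\Delta$ and $x'\in\bar\Gamma$.
* **(T3)** There are $\Gamma^i\in\Sigma$ whose endpoints converge weakly to those of $\bar\Gamma$, and unit vectors $f_i\rightharpoonup0$ with $\liminf_i\min_{x\in\Gamma^i}\langle x,f_i\rangle\ge\rho$.

We shall show the algorithm a fixed point set close to $\Delta$, which forces it to leave $G_j$. We then move the fixed points to some $\Gamma^i$. The visible part $\tau e$ of this move is small compared with its hidden part $\rho f_i$, so the move costs only a small and temporary increase of the Lipschitz constants.

**Lemma 3.5.** *(a) If $\partial K\setminus\operatorname{ext}K$ is not small, there is a trap for some $(G_j)$ such that no sequence with $z_j\notin G_j$ for all $j$ converges weakly.*

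*(b) If $\partial K\setminus\operatorname{dent}K$ is not small, the same holds with "strongly" in place of "weakly".*

*Proof.* In (b) we may assume that (a) does not apply.

**Step 1. The set $P_0$.** In case (a), let $g$ range over a countable dense subset of $H$, and put

$$J_g(p)=\{v\in B_1:\ p\pm v\in K,\ \langle v,g\rangle=1\}.$$

The sets $\{p\in\partial K:J_g(p)\ne\emptyset\}$ are closed and cover $\partial K\setminus\operatorname{ext}K$. Fix $g$ for which this set is not small.

In case (b), for $r\in\{1,\frac12,\frac13,\dots\}$, consider the set of $p\in\partial K$ admitting $z_n\in K$ with $z_n\rightharpoonup p$ and $\|z_n-p\|\to r$. It is closed by a diagonal argument, since the weak topology is metrizable on bounded sets. By convexity, these sets cover the extreme boundary points that are not denting. Fix $r$ for which this set is not small.

In both cases, let $P$ be the subset given by Lemma 2.9(i). In case (a), let $v(p)$ be the element of least norm in $J_g(p)$. If $K$ has an interior point $x_0$, normalize the element of least norm in

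$$\{\xi:\ \langle\xi,x-x_0\rangle\le1=\langle\xi,p-x_0\rangle\ \text{ for all }x\in K\}$$

to obtain a unit outer normal $\nu(p)$.

By Lemma 2.9(ii), those of the maps $v,\nu$ that have been defined are continuous at each point of a dense set $P_0\subset P$. Intersect $P_0$ with a small open ball about one of its points $p_0$. Then $P_0$ is bounded and has no nonempty precompact relatively open subset. In case (a), we also arrange that $|\langle p-p_0,g\rangle|\le1/10$ on $P_0$. Put $R=\sup_{P_0}\|p\|+3$.

Call a sequence $(p_i)$ in $P_0$ *spreading* if $p_i\rightharpoonup\bar p$ and $\|p_i-\bar p\|\to\rho>0$. Put $f_i=(p_i-\bar p)/\|p_i-\bar p\|$. Then $f_i\rightharpoonup0$ and $\langle p_i,f_i\rangle\to\rho$. In case (a), we also require that $v(p_i)\rightharpoonup\bar v$ and that $\kappa=\lim\langle v(p_i),f_i\rangle$ exists. Every nonempty open subset of $P_0$ contains a spreading sequence.

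In case (a), we may assume that every such subset contains one with $\kappa\ge0$. Indeed, if some nonempty open subset does not, replace $P_0$ by that subset and $(v,g)$ by $(-v,-g)$.

**Step 2. The vector $e$.** Fix $p\in P_0$ and $\delta\in(0,1]$. We claim that every spreading sequence in a sufficiently small neighbourhood of $p$ admits a unit vector $e$ with

$$\langle x-\bar p,e\rangle\le\eta:=\delta\rho/100\qquad(x\in K).\tag{3.1}$$

If $\operatorname{int}K=\emptyset$, separate $K$ from an exterior point within $\eta$ of $\bar p$.

Otherwise, take the neighbourhood so small that $\nu$ oscillates by at most $\delta/300$ on it. Choose $k$ with $\|p_k-\bar p\|\le2\rho$, and put $e=\nu(p_k)$. Since $\langle p_k-p_i,\nu(p_i)\rangle\le0$, we have

$$\langle p_k-p_i,e\rangle\le\|\nu(p_k)-\nu(p_i)\|\,\|p_k-p_i\| .$$

Letting $i\to\infty$ gives $\langle p_k-\bar p,e\rangle\le\eta$. As $e$ is an outer normal at $p_k$, (3.1) follows.

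**Step 3. The triangle.** Suppose a segment $\bar\Gamma$ and a point $z\in K$ lie in the slab $|\langle x-\bar p,e\rangle|\le\eta$. Put $\tau=20\eta$ and $\Delta=\operatorname{conv}(\{z\}\cup(\bar\Gamma+\tau e))$. Then (T2) holds, because $22\eta<\rho/4$. By (3.1), every point of $\Delta\cap K$ has the form

$$z+s(y+\tau e-z),\qquad y\in\bar\Gamma,\quad0\le s\le1/10 .\tag{3.2}$$

**Step 4. Case (a).** Let $\Sigma=\{[p,p+v(p)]:p\in P_0\}$. Put $G_j=\{x:\langle x-p_0,g\rangle\ge0.4\}$ for odd $j$, and $G_j=\{x:\langle x-p_0,g\rangle\le0.6\}$ for even $j$. A sequence with $z_j\notin G_j$ cannot converge weakly.

Given $\Gamma=[p,p+v(p)]\subset W$, take a spreading sequence with $\kappa\ge0$ close to $p$. Put $\bar\Gamma=[\bar p,\bar p+\bar v]$. Since $\bar p\pm\bar v\in K$, this segment lies in the slab of Step 3. Take $z=\bar p$ for odd $j$ and $z=\bar p+\bar v$ for even $j$.

By continuity of $v$ at $p$, a sufficiently small neighbourhood gives $\bar\Gamma\cup\Delta\subset W\cap B_R$, $\rho\le\delta$ and $\tau\|g\|\le1$. As $\langle\bar v,g\rangle=1$, (3.2) shows that on $\Delta\cap K$ the function $\langle x-p_0,g\rangle$ is at most $0.3$ for odd $j$ and at least $0.7$ for even $j$. This proves (T1). The segments $[p_i,p_i+v(p_i)]$ satisfy (T3), because $\kappa\ge0$.

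**Step 5. Case (b).** Let $\Sigma$ consist of the singletons of $P_0$. Take increasing finite-dimensional subspaces $X_j$ with dense union, and put $G_j=\{x:d(x,X_j)\le r/2\}$. A sequence with $z_j\notin G_j$ cannot converge strongly.

Given $p\in P_0\cap W$, take a spreading sequence so close to $p$ that $\rho\le\min\{\delta,r/10\}$ and $\bar p+B_\rho\subset W\cap B_R$. Put $\bar\Gamma=\{\bar p\}$, so that (T3) holds with $\Gamma^i=\{p_i\}$.

By a diagonal choice there are $z_i\in K$ with $z_i-p_i\rightharpoonup0$ and $\|z_i-p_i\|\to r$. Then $z_i\rightharpoonup\bar p$, and

$$d(z_i,X_j)^2=d(\bar p,X_j)^2+\|z_i-\bar p\|^2+o(1).$$

For large $i$, the point $z=z_i$ lies in $W\cap B_R$ and in the slab of Step 3. It also satisfies $\|z-\bar p\|\le1.2r$ and $d(z,X_j)\ge0.8r$. By (3.2), $\Delta\cap K$ lies within $r/5$ of $z$. This proves (T1). $\square$

### 3.4 Construction of the semigroup

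Fix $R>0$. A *system of cuts* is an at most countable set of $1$-Lipschitz affine functions $\ell$ such that

$$Z=\{x\in B_{R+2}:\ \ell(x)\le0\text{ for every cut }\ell\}\ne\emptyset .$$

Let $\psi(x)$ be the supremum of $(\|x\|-R-2)_+^4$ and all the numbers $\ell(x)_+^2$. This function is convex and bounded on bounded sets, hence continuous. Its zero set is $Z$. Let $V(t)$ be the semigroup of Lemma 2.7. It is u.a.r. by the last estimate of that lemma.

**Lemma 3.6.** *(i) For all $x$ and all $t>1$, $\psi(V(t)x)\le8(R+2)^2/(t-1)$.*

*(ii) (Protection.) Let $x\notin Z$ and $t\ge0$. There is $\epsilon>0$ such that $V(t)x$ is the same for every larger system whose additional cuts are $\epsilon$-Lipschitz.*

*(iii) (Confinement.) Suppose the cuts of a finite system are negative on a nonempty compact set $X\subset B_{R+2}$, and let $U\supset X$ be a cell. One can add finitely many cuts, negative on $X$ and with Lipschitz constants as small as desired, and then find $\theta,\eta>0$ such that every system containing the resulting one satisfies*

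$$V(t)x+B_\eta\subset U\cap B_{R+3}\qquad(x\in H,\ t\ge\theta).$$

*Proof.* (i) Fix $p\in Z$. The function $d(t)=\|V(t)x-p\|$ is nonincreasing. While $d\ge4(R+2)$, Lemma 2.7 gives $d'\le-d^3/16$. Hence $d(1)\le4(R+2)$. Now integrate the first inequality of Lemma 2.7 over $[1,t]$.

(ii) On a bounded neighbourhood of the orbit, $\psi\le c\,d(\cdot,Z)^2$. By convexity, the subgradients along the orbit have norm at most $c'd(\cdot,Z)$. Gronwall's inequality shows that the orbit does not reach $Z$ in finite time. So $\psi$ has a positive lower bound on a bounded open neighbourhood of the arc $\{V(s)x:0\le s\le t\}$.

An additional cut satisfies $\ell(y)\le\epsilon(\|y\|+R+2)$. For small $\epsilon$, therefore, $\psi$ is unchanged on that neighbourhood, and the arc remains a solution.

(iii) Write $U=\bigcap_k\{h_k<0\}$, and choose $c>0$ with $h_k<-2c$ on $X$. Add small positive multiples of the functions $h_k+2c$. By (i), there is $\theta$, independent of later cuts, such that $h_k(V(t)x)\le-c$ and $\|V(t)x\|\le R+\frac52$ for all $x$ and all $t\ge\theta$. $\square$

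**Proposition 3.7.** *Let $\Sigma$ be a trap of radius $R$ for $(G_j)$, and fix an algorithm. There are numbers $t_m\ge m$ with the following property. Suppose a rate $L$ satisfies*

$$L(t_m)\ge1+2^{2-m}\quad\text{for infinitely many }m.\tag{3.3}$$

*Then there is a u.a.r. semigroup with rate $L$ and $\mathcal D\cap B_{R+1}\ne\emptyset$ for which the outputs either do not converge weakly to a point of $\mathcal D$, or have a subsequence with $x_{n_j}\notin G_j$ for all $j$.*

*Proof.* We answer the queries in stages while building a system of cuts. Each new cut is multiplied by a positive constant small enough to respect the finitely many protections imposed so far. Stage $j$ has a parameter $\sigma_j=2^{-m_j}$, where the integers $2\le m_1<m_2<\cdots$ are chosen in Step 6.

At the end of stage $j$ we shall have a finite set $Y_j$ containing all query points and answers so far, a nonexpansive map $N_j:H\to H$, a vector $b_j$, a cell $W_j$ and a segment $\Gamma_j\in\Sigma$. With $a_j=\sum_{k\le j}\sigma_k(b_k-b_{k-1})$, they will satisfy

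$$\Gamma_j\subset W_j\subset W_{j-1},\qquad N_jx=x+b_j\ \ (x\in W_j),\qquad\|b_j-b_{j-1}\|\le2^{-j},\tag{3.4}$$

$$\|N_jy-x-b_j\|<\|y-x\|\qquad(y\in Y_j,\ x\in\Gamma_j),\tag{3.5}$$

$$\text{all cuts made so far are negative on }\Gamma_j+a_j .\tag{3.6}$$

We start with no cuts, $Y_0=\emptyset$, $N_0=I$, $b_0=0$, $W_0=H$ and any $\Gamma_0\in\Sigma$. Thus $\|a_j\|,\|b_j\|\le1$ throughout. We shall repeatedly use that $x\mapsto\|c-x\|^2-\|y-x\|^2$ is affine.

**Step 1. Preparing stage $j$.** Write $\sigma=\sigma_j$, $a=a_{j-1}$ and $b=b_{j-1}$. For $\gamma>0$, let $W$ be the set of $x\in W_{j-1}$ such that all current cuts are negative at $x+a$ and

$$\|N_{j-1}y-x-b\|^2<\|y-x\|^2-\gamma\qquad(y\in Y_{j-1}).$$

This is a cell, and we fix $\gamma$ so small that it contains $\Gamma_{j-1}$. Choose $0<\delta\le\min\{\sigma/4,2^{-j-1}\}$ so small that

$$\|N_{j-1}y-x-b-w\|\le\|y-x\|\qquad(y\in Y_{j-1},\ x\in W\cap B_R,\ \|w\|\le\delta).\tag{3.7}$$

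Take $\bar\Gamma,\Delta,e,\rho,\tau$ from Definition 3.4. Put $w=\tau e/\sigma$, so that $\|w\|\le\rho/4$. By (T1), (T2) and strict separation, there is a cell $U$ with

$$\Delta\subset U\subset W,\qquad U\cap K\cap G_j=\emptyset,\qquad|\langle x-x',e\rangle|<\rho/4\quad(x\in U,\ x'\in\bar\Gamma).$$

Define a map from a subset of $H\oplus\mathbb R$ to $H$ by

$$(y,0)\mapsto N_{j-1}y\quad\big(y\in Y_{j-1}\cup(U\cap B_{R+4})\big),\qquad(x',\rho/2)\mapsto x'+b+w\quad(x'\in\bar\Gamma).$$

It is nonexpansive, by (3.7) and because $\|x-x'-w\|^2\le\|x-x'\|^2+3\rho^2/16$ for $x\in U$ and $x'\in\bar\Gamma$. Extend it by Lemma 2.6, compose with the projection onto a ball containing the original range, and restrict to $H\times\{0\}$. We obtain a bounded nonexpansive map $\tilde N_j:H\to H$. It agrees with $N_{j-1}$ on $Y_{j-1}\cup(U\cap B_{R+4})$, and

$$\|\tilde N_jy-x'-b-w\|^2\le\|y-x'\|^2+\rho^2/4\qquad(y\in H,\ x'\in\bar\Gamma).$$

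Since $\tilde N_j$ is bounded, there is $0<\epsilon\le\sigma\rho/4$ such that

$$\|\tilde N_jy-x'-b-w-u/\sigma\|^2\le\|y-x'\|^2+\rho^2/2\qquad(y\in H,\ x'\in\bar\Gamma,\ \|u\|<\epsilon).\tag{3.8}$$

Put

$$\Phi_j=(1-\sigma_1)I+\sum_{1\le k<j}(\sigma_k-\sigma_{k+1})N_k+\sigma_j\tilde N_j .$$

This map has the form $(1-\sigma_1)I+\sigma_1N$ with $N$ nonexpansive and $\sigma_1\le1/4$. By the contraction principle, every such map is a nonexpansive bijection of $H$ with a $2$-Lipschitz inverse. Summation by parts gives $\Phi_jx=x+a$ on $U\cap B_{R+4}$.

Apply Lemma 3.6(iii) to $\Delta+a\subset U+a$, and call the resulting time $\tilde\theta_j$.

**Step 2. Answering the queries.** We maintain a vector $u$, initially $0$, such that $\|u\|<\epsilon$, the triangle $\Delta+u$ meets $K$, and all cuts are negative on $\Delta+u+a$.

Let $(s,y)$ be the next query. We first arrange that $\Phi_jy\notin\Delta+u+a$. If this fails, take $z\in(\Delta+u)\cap K$ and a point $z'\in K$ outside the affine hull of $\Delta+u$. Such a point exists because $K$ is infinite-dimensional by (T3). Adding a sufficiently small positive multiple of $z'-z$ to $u$ moves the triangle off its former affine hull and preserves the three conditions.

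Now add a cut that is negative on $\Delta+u+a$ and positive at $\Phi_jy$. With $V$ the semigroup of the current system, give the answer $\Phi_j^{-1}V(s)\Phi_jy$. Protect the value $V(s)\Phi_jy$ by Lemma 3.6(ii). If the algorithm's next output lies outside $G_j$, go to Step 3. Otherwise answer the next query in the same way.

**Step 3. Closing the stage.** Let $Y_j$ consist of $Y_{j-1}$ and the query points and answers of this stage. With the final value of $u$ and the data of (T3), put

$$b^i=b+w+u/\sigma-\rho f_i,\qquad a^i=a+\sigma(b^i-b)=a+\tau e+u-\sigma\rho f_i .$$

Then $\|b^i-b\|\le2\rho\le2^{-j}$, and $\Gamma^i\subset W$ for large $i$. The finitely many cuts are negative on $\bar\Gamma+\tau e+u+a$ by (T2). By weak convergence, they are negative on $\Gamma^i+a^i$ for large $i$.

Let $y\in Y_j$ and put $c=\tilde N_jy-b-w-u/\sigma$. By (3.8) and (T3), uniformly for $x\in\Gamma^i$,

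$$\begin{aligned}\|\tilde N_jy-x-b^i\|^2-\|y-x\|^2&=\big(\|c-x\|^2-\|y-x\|^2\big)+2\rho\langle c-x,f_i\rangle+\rho^2\\&\le\tfrac12\rho^2-2\rho^2+\rho^2+o(1).\end{aligned}$$

The right side is negative for large $i$. Fix $i$ so large that all these statements hold. Set $b_j=b^i$, $\Gamma_j=\Gamma^i$ and

$$W_j=\{x\in W_{j-1}:\ \|\tilde N_jy-x-b_j\|<\|y-x\|\text{ for all }y\in Y_j\}.$$

This is a cell containing $\Gamma_j$. Lemma 2.6 gives a nonexpansive map $N_j$ that equals $\tilde N_j$ on $Y_j$ and $I+b_j$ on $W_j$. Thus (3.4)–(3.6) hold.

Finally, apply Lemma 3.6(iii) to $\Gamma_j+a_j\subset W_j+a_j$, obtaining $\theta_j$ and $\eta_j$. We require the next parameter to satisfy

$$2(4R+10)\sigma_{j+1}\le\eta_j .\tag{3.9}$$

**Step 4. The semigroup and its solutions.** By weak compactness, all the cuts ever made form a system. From now on, $V$ and $Z$ belong to this system. If some stage $l$ never ends, put $\Phi=\Phi_l$. If every stage ends, put

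$$\Phi=(1-\sigma_1)I+\sum_{k\ge1}(\sigma_k-\sigma_{k+1})N_k .$$

Each $N_k$ and each $\tilde N_k$ moves some point of $B_R$ by at most $1$, so the series converges. Define

$$S(t)=\Phi^{-1}V(t)\Phi .$$

As $\Phi$ is bi-Lipschitz, this is a u.a.r. semigroup with continuous orbits and fixed point set $\Phi^{-1}(Z)$. On the query points and answers of stage $j$, the map $N_j$ and all later maps agree with $\tilde N_j$, so $\Phi=\Phi_j$ there. Together with the protections, this shows that $\mathcal S$ gives exactly the answers that the algorithm received.

*Suppose stage $l$ never ends.* Use the notation of that stage. For $t\ge\tilde\theta_l$, confinement gives $V(t)H-a\subset U\cap B_{R+4}$. Hence $S(t)=V(t)\Phi-a$, which is nonexpansive. It also follows that $F(\mathcal S)=Z-a\subset U$, so $\mathcal D\cap G_l=\emptyset$.

Choose a point of $(\Delta+u)\cap K$ after each query. A weak cluster point $z$ of these points lies in $K\cap B_{R+1}$ and satisfies $z+a\in Z$. Thus $z\in\mathcal D$. All late outputs lie in the weakly closed set $G_l$, so they do not converge weakly to a point of $\mathcal D$.

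*Suppose every stage ends.* Then there are outputs $x_{n_j}\notin G_j$ with $n_1<n_2<\cdots$. Choose $p_j\in\Gamma_j$, and let $p\in K\cap B_R$ be a weak cluster point of $(p_j)$. It lies in the closure of every $W_k$. So $N_kp=p+b_k$ for all $k$, and $\Phi p=p+\lim a_j$. By (3.6), this point belongs to $Z$. Hence $p\in\mathcal D$.

**Step 5. The Lipschitz constants.** Put $\theta_0=0$. We claim that if $j=0$ or stage $j$ has ended, then

$$\operatorname{Lip}S(t)\le1+4\sigma_{j+1}\qquad(t\ge\theta_j).\tag{3.10}$$

On $W_j$ we can write

$$\Phi x=x+a_j+\sigma_{j+1}(Nx-x-b_j),\tag{3.11}$$

where $N$ is a convex combination, possibly infinite, of later maps. It is nonexpansive, and $\|Nx-x-b_j\|\le4R+10$ on $B_{R+4}$.

We first check that $S(t)H\subset W_j$ for $t\ge\theta_j$. For $j=0$ this is trivial. For $j\ge1$, put $x_0=V(t)\Phi x-a_j$. By confinement, $x_0\in B_{R+4}$ and $x_0+B_{\eta_j}\subset W_j$. By (3.9) and (3.11),

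$$\|S(t)x-x_0\|\le2\|x_0+a_j-\Phi x_0\|\le\eta_j ,$$

which proves the inclusion. Now (3.11) gives

$$(1-2\sigma_{j+1})\|S(t)x-S(t)y\|\le\|V(t)\Phi x-V(t)\Phi y\|\le\|x-y\|.$$

Since $\sigma_{j+1}\le1/4$, (3.10) follows.

**Step 6. Choice of the parameters.** Fix all choices in stages $1,\dots,j$ as functions of $(m_1,\dots,m_j)$. None of them involves $L$. Only finitely many increasing tuples end in a given integer $m$. Let $t_m$ be the maximum of $m$ and all the times $\tilde\theta_j,\theta_j$ that are defined for tuples with $m_j=m$.

Suppose $L$ satisfies (3.3). Choose each $m_j$ among the integers in (3.3), large enough to respect (3.9). Then $L(t_{m_j})\ge1+4\sigma_j$.

Let $t\ge0$. If some stage has $t<t_{m_j}$, take the least such $j$. Then $t\ge\theta_{j-1}$, and (3.10) gives

$$\operatorname{Lip}S(t)\le1+4\sigma_j\le L(t_{m_j})\le L(t).$$

If there is no such stage, then some stage $l$ never ends and $t\ge\tilde\theta_l$. In that case $S(t)$ is nonexpansive by Step 4. Hence $\mathcal S$ has rate $L$. $\square$

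**Proof of Theorem 3.1.** If $\mathcal L$ is summable, Theorem 3.2 gives (A1) and (B1). If $\partial K\setminus\operatorname{dent}K$ is small, Theorem 3.3(a) gives (A1).

Suppose $\partial K\setminus\operatorname{ext}K$ is small. A non-extreme boundary point of $K\cap B_R$ lies in the open ball, so it is a non-extreme boundary point of $K$. Applying Theorem 3.3(b) to $K\cap B_R$, whenever this set is nonempty, gives (B1).

Conversely, suppose (A1) or (B1) holds for u.a.r. semigroups and the corresponding set is not small. Take the trap from Lemma 3.5, of radius $R$. In case (B), use the algorithm for the bound $R+1$. By Proposition 3.7, no $L\in\mathcal L$ satisfies (3.3). So every $L\in\mathcal L$ has $L(t_m)<1+2^{2-m}$ for large $m$, and $\mathcal L$ is summable. $\square$

## 4 Applications

Call the constraint *strongly rate-free* if (A1) holds for the family of all rates, and *weakly rate-free* if (B1) does. Recall that the second notion allows a known bound on the norm of a solution. We need two consequences of Baire's theorem.

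First, a small closed convex set is boundedly compact. Indeed, it has a point with a compact relative neighbourhood, and any bounded part of the set can be shrunk into that neighbourhood by a homothety.

Second, if $\dim H=\infty$, $\operatorname{int}K\neq\emptyset$ and $K\ne H$, then $\partial K$ is not small. Otherwise the rays from an interior point through $\partial K$ would form a small set containing the nonempty open set $H\setminus K$.

The first application is the usual constraint for noisy measurements.

**Corollary 4.1.** *Let $H_1$ be separable and infinite-dimensional, let $A\ne0$, and let $T$ be the projection onto the ball $\{y:\|y-b\|\le r\}$. Assume $\|Ax_0-b\|<r$ for some $x_0$. The constraint is strongly rate-free if and only if $A$ is bounded below. It is weakly rate-free if and only if $A$ is injective.*

*Proof.* Here $\partial K=\{x:\|Ax-b\|=r\}$, and this set is not small. If $A$ is not injective, $K$ has no extreme points. If $A$ is injective, strict convexity of the ball makes every boundary point extreme.

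Let $p\in\partial K$. If $z_n\in K$ and $z_n\rightharpoonup p$, then $\|Az_n-b\|\le\|Ap-b\|$, and so $Az_n\to Ap$. When $A$ is bounded below, this gives $z_n\to p$, so $p$ is denting.

If $A$ is injective but not bounded below, take unit vectors $f_n$ with $Af_n\to0$. Then $f_n\rightharpoonup0$. For suitable $\epsilon_n\to0$, the points $(1-\epsilon_n)p+\epsilon_nx_0+f_n$ lie in $K$. They converge to $p$ weakly but not strongly, so no boundary point is denting. Now apply Theorem 3.1. $\square$

For example, in $\ell_2$ the ball $\sum_{i\ge1}x_i^2\le1$ is strongly rate-free. The ellipsoid $\sum_{i\ge1}x_i^2/i^2\le1$ is only weakly rate-free. The cylinder $\sum_{i\ge2}x_i^2\le1$ is neither.

**Corollary 4.2.** *In the setting of Theorem 3.1, suppose that $K\ne H_1$, and that either $\operatorname{int}K=\emptyset$ or $A$ is not injective. Then the constraint is rate-free, in either sense, if and only if $K$ is boundedly compact. In particular, if $\dim H_2<\infty=\dim H_1$, no constraint with $K\neq H_1$ is rate-free.*

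*Proof.* A boundedly compact set is small, which proves sufficiency. Conversely, suppose $\partial K\setminus\operatorname{ext}K$ is small. If $\operatorname{int}K=\emptyset$, this set contains $\frac12(p+K)\setminus\{p\}$ for any $p\in K$. So $K$ is small, hence boundedly compact. If $\operatorname{int}K\neq\emptyset$ and $A$ is not injective, the set equals $\partial K$, so $\dim H_1<\infty$. For the last assertion, note that $K$ contains a translate of $\ker A$. $\square$

**Remark 4.3.** Theorem 3.3 of [8] allows $T$ to be $k$-asymptotically strictly pseudo-nonspreading. As printed, it puts no condition on the speed at which the associated constants $k_n$ tend to $1$. Some condition is needed.

To see this, let $\mathcal S$ be any u.a.r. semigroup on $\ell_2$ with rate $L$. Then $F(S(1))=F(\mathcal S)$. Since $\frac12\|a-b\|^2+2\langle a,b\rangle\ge0$, the map $S(1)$ belongs to that class with $k=\frac12$ and $k_n=L^2(n)$. Apply the theorem with $A=I$, $T=S(1)$ and the semigroup $P+e^{-t}(I-P)$, where $P$ is the orthogonal projection onto a closed hyperplane through $0$. Its conclusion would make the hyperplane weakly rate-free, contrary to Corollary 4.2.

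**Conclusion.** For problem (1.1), strong convergence does not require uniform asymptotic regularity, semi-compactness, continuity of $T$, or knowledge of $\|A\|$ and $\lambda$. Whether it requires the summability condition (1.2) is decided by the boundary of the constraint set, and when it does, no redesign of the algorithm can enlarge the families of rates that can be handled.

The algorithm of Theorem 3.3 uses exhaustive search and exact knowledge of $K$, and we make no claim about its efficiency. We have not treated randomized algorithms or nonseparable $H_1$. For weak convergence with $K$ unbounded and no norm bound, Theorem 3.1 shows that (A2) is sufficient and (B2) is necessary, but it does not give the exact criterion.
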